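# Nonparametric Error Rates of Atomic Regularization for State Aggregation of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the atomic regularizer of Duan, Wang, Wen and Yuan recovers a $d$-state Markov chain with a fixed number $r$ of meta-states from $n$ transitions. The regularizer is a tighter convex relaxation than the nuclear norm, which attains squared Frobenius error $d/n$ up to a logarithm. We prove that the tighter relaxation can be polynomially less accurate. For $r\ge6$, the best exponent of $d/n$ that it guarantees uniformly in $d$ lies between $\frac12+\frac1{r+1}$ and $\frac12+\frac3{2r}$, even under oracle tuning. For explicit, nearly uniform random walks with any $r\ge4$ meta-states, we determine the error up to constants along the regularization path above the noise level. On these walks, once $n\ge d^{3+6/(r-3)}$, no regularization parameter improves on the empirical transition matrix by more than a constant factor. Exact recovery of the same walks requires order $d^2$ Gaussian measurements, whereas the nuclear norm requires order $d$.

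**AMS subject classifications.** 62M05, 90C25, 15A23

## 1. Introduction

A Markov chain on a large state space can be learned from a short trajectory if its transitions pass through a few meta-states. Its transition matrix then has a nonnegative factorization $P=UV^T$ with $r\ll d$ columns. Duan, Wang, Wen and Yuan [7] estimate such a matrix by penalized least squares with the *atomic regularizer*

$$\Omega(X)=\inf\Big\{\sum_l\|U_l\|_2\|V_l\|_2 \;:\; X=UV^T,\ U,V\ge0\Big\}.\tag{1.1}$$

Dropping the sign constraints in (1.1) gives the nuclear norm. Since $\Omega$ encodes more of the model, one expects it to be at least as accurate as the nuclear norm.

In the simulations of [7], the optimally tuned squared error decays like a power of $n$, with fitted exponents between $-0.93$ and $-0.91$. The authors attribute the departure from $-1$ to regularization bias. We ask what exponent the estimator actually guarantees. The answer is $-\frac12-\Theta(1/r)$. Although the model has only $O(rd)$ parameters, the estimator suffers a curse of dimensionality in the number of meta-states.

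### 1.1. Literature Review

Estimation of low-rank Markov chains is well understood. Spectral estimators are analyzed in [18]. For rank-$r$ chains with entries of order $1/d$, the minimax squared Frobenius error is $rd/n$ up to a logarithm, and nuclear-norm penalized likelihood attains it [19]. Such bounds rest on the decomposability of the nuclear norm [13].

The function $\Omega$ was introduced by Fawzi and Parrilo [9] as the *nonnegative nuclear norm*, a tool for bounding the nonnegative rank. They give its copositive dual and a condition under which it equals the nuclear norm. Neither [7] nor [9] proves a statistical bound. The best applicable guarantee we know is the general slow rate for atomic denoising [3], whose argument gives $(d\log d/n)^{1/2}$ here.

At a point on the boundary of two nested convex relaxations, the tighter one has the smaller tangent cone, which gives better recovery guarantees [5, 6]. This comparison applies to single atoms but need not apply to their sums. Atomic gauges can fail to select the shortest decomposition [8, 14]. We are not aware of a previous separation of statistical rates between $\Omega$ and the nuclear norm.

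Our lower bounds use the spherical harmonic coefficients of truncated affine functions. The decay of these coefficients also governs approximation by shallow ReLU networks [2, 15].

### 1.2. Scope of This Paper

We first improve the slow rate to $(d\log d/n)^{1/2+1/(r+1)}$ for all chains whose disaggregation probabilities are of order $1/d$. The proof compresses a dual certificate by aggregating states along partitions adapted to it.

We then show that an improvement of order $1/r$ in the exponent is all that is possible. The examples are random walks on spheres. The simplest is the walk on the $d$-cycle with

$$p_{ij}=\frac1d\Big(1+\theta\cos\frac{2\pi(i-j)}d\Big),\tag{1.2}$$

which has rank three and, in the range of $\theta$ considered, admits four meta-states. For $0\le\theta\le\frac12$ the estimator attains the parametric rate. For $\theta$ slightly above $\frac12$, its exponent at the standard tuning is exactly $7/8$, until the error reaches that of the raw counts up to a logarithm.

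All results concern the exact minimizer of the convex program in [7].

### 1.3. Outline

Section 2 defines the estimator and controls the sampling error. Section 3 gives the upper bounds. Section 4 constructs the random walks and describes $\Omega$ near them. Section 5 derives the exact rates and lower bounds. Proofs are collected in Appendix A.

### 1.4. Notation

We write $A_l$ for the $l$-th column of $A$ and $A^i$ for its transposed $i$-th row. The spectral, Frobenius and nuclear norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$. The all-one vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T$. We set $\Omega(X)=+\infty$ unless $X\ge0$.

For an orthogonal projection $E$, let $E^\perp=I-E$. If $E$ and $F$ have rank at most $N$, then $\Delta-E^\perp\Delta F^\perp$ has rank at most $2N$, so

$$\|E^\perp\Delta F^\perp\|_*\ge\|\Delta\|_*-\sqrt{2N}\,\|\Delta\|_F.\tag{1.3}$$

Positive constants $c,C$, and those implicit in $\asymp$, may change from line to line. They depend only on the fixed parameters $r,\kappa,\theta$ below, and never on $d,n,\lambda$.

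## 2. Problem Setup

### 2.1. Markov Chains and the Atomic Estimator

Fix $r$ and $\kappa\ge4$. Let $\mathcal P(d,r)$ consist of the matrices $P=UV^T$ with $U,V\in\mathbb R_+^{d\times r}$ and

$$U\mathbf 1=\mathbf 1,\qquad V^T\mathbf 1=\mathbf 1,\qquad \frac1{\kappa d}\le v_{jl}\le\frac\kappa d .$$

We observe a trajectory $(i_0,\dots,i_n)$ of some $P\in\mathcal P(d,r)$, started from any state. Let $\hat\xi_j=\frac1n\#\{1\le t\le n:i_t=j\}$ and $D=d\cdot\mathrm{diag}(\hat\xi)$. Let $n_i$ count the observed transitions out of $i$, and let $\hat P^i$ be the empirical distribution of their destinations (uniform if $n_i=0$). The estimator of [7] is

$$\hat X_\lambda\in\arg\min\Big\{\tfrac12\|D(X-\hat P)\|_F^2+\lambda\Omega(X)\;:\;X\ge0,\ X\mathbf 1=\mathbf 1\Big\}.\tag{2.1}$$

Our $\lambda$ is $d^2$ times the parameter used there. Put

$$\epsilon=\sqrt{d/n},\qquad \lambda_0=C_0\,\epsilon\sqrt{\log d},$$

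where $C_0$ is a sufficiently large constant. Throughout, we assume $d\ge C_0$ and $\lambda_0\le1$.

### 2.2. Sampling Error and Optimality Condition

Let $Z=\hat P-P$, $G=D^2Z$ and $\Delta=\hat X_\lambda-P$. Whenever $P+Y$ is a stochastic matrix, first-order optimality in (2.1) gives

$$\|D\Delta\|_F^2+\lambda\big[\Omega(P+\Delta)-\Omega(P+Y)\big]\le\langle G,\Delta-Y\rangle+\langle D^2\Delta,Y\rangle.\tag{2.2}$$

Upper bounds will follow from $Y=0$, and lower bounds from other choices of $Y$. The next two lemmas are proved in Appendices A.1 and A.2.

**Lemma 2.1 (Sampling error).** *There is an event $\mathcal B$ of probability at least $1-C/d$ on which*

1. *$D_{ii}$ and $dn_i/n$ lie in $[1/(2\kappa),2\kappa]$ for all $i$;*
2. *$\|G\|_2\le C\epsilon\sqrt{\log d}$;*
3. *$\|Z\|_F\le C\epsilon\sqrt d$, and $\|Z^i\|_2\ge c\epsilon$ for at least half of the rows.*

*Moreover, $\mathbb E[\langle G,R\rangle^2\,1_{\mathcal B}]\le C\epsilon^2\|R\|_F^2$ for every deterministic matrix $R$. These constants do not depend on $C_0$.*

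**Lemma 2.2 (Perturbations of bounded cost).** *Let $\mathcal H$ be the set of matrices with entries $\langle a_i,b_j\rangle/(2\kappa d)$, where $a_i,b_j$ lie in the unit ball of a Hilbert space. Then $\Omega(P+H)\le C$ for all $P\in\mathcal P(d,r)$ and $H\in\mathcal H$.*

For a matrix $Z$ with $Z\mathbf 1=0$, let $H(Z)$ have rows $Z^i/(2\kappa d\|Z^i\|_2)$, with zero rows left unchanged. Then

$$H(Z)\in\mathcal H,\qquad H(Z)\mathbf 1=0,\qquad \|H(Z)\|_F\le d^{-1/2}.\tag{2.3}$$

## 3. Upper Bounds via Aggregated Certificates

### 3.1. A Growth Condition

We replace decomposability by the condition

$$\Omega(P+\Delta)\ge\Omega(P)+c\|\Delta\|_*-C\sqrt N\,\|\Delta\|_F-e\qquad\text{for all }\Delta,\tag{3.1}$$

where $N$ is an effective rank and $e\ge0$ is a defect. Take $Y=0$ in (2.2). On $\mathcal B$ we have $\langle G,\Delta\rangle\le c\lambda\|\Delta\|_*$ for $\lambda\ge\lambda_0$, and hence $\|D\Delta\|_F^2\le C\lambda\sqrt N\|\Delta\|_F+\lambda e$. This proves the following lemma.

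**Lemma 3.1.** *If (3.1) holds, then on $\mathcal B$ we have $\|\hat X_\lambda-P\|_F^2\le C(\lambda^2N+\lambda e)$ for all $\lambda\ge\lambda_0$.*

The nuclear norm satisfies (3.1) with $N=r$ and $e=0$. Indeed, if $E,F$ project onto the column and row spaces of $P$, then $\|P+\Delta\|_*\ge\|P+E\Delta F\|_*+\|E^\perp\Delta F^\perp\|_*$, and (1.3) applies. So the estimator $\hat X^{\rm nuc}_\lambda$, obtained by putting the nuclear norm in (2.1), satisfies

$$\|\hat X^{\rm nuc}_{\lambda_0}-P\|_F^2\le C\,\frac{d\log d}n\quad\text{on }\mathcal B.\tag{3.2}$$

Since $\Omega\ge\|\cdot\|_*$, Lemma 3.1 also gives

$$\|\hat X_\lambda-P\|_F^2\le C\lambda^2+C\lambda\big(\Omega(P)-\|P\|_*\big).\tag{3.3}$$

The gap in (3.3) vanishes when $U^TU$ and $V^TV$ are proportional, because then $\|UV^T\|_*=\sum_l\|U_l\|_2\|V_l\|_2$. In the synthetic model of [7], both $U^TU/d$ and $dV^TV$ converge to multiples of $I+J$ as $d\to\infty$ with $r$ fixed. Those test problems are therefore close to this favorable case.

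### 3.2. Aggregating a Certificate

Every $P\in\mathcal P(d,r)$ is interior to the domain of $\Omega$, so there is a subgradient $W\in\partial\Omega(P)$. As in [7, 9], such a *certificate* satisfies

$$\langle W,P\rangle=\Omega(P),\qquad \langle W,X\rangle\le\Omega(X)\quad\text{for all }X.$$

A certificate may have full rank. However, $EWF$ still satisfies the second condition whenever $E,F$ are orthogonal projections with nonnegative entries. The following lemmas produce such projections of low rank that nearly preserve the first condition. See Appendices A.3 and A.4.

**Lemma 3.2.** *For all $b\in\mathbb R^d$, both $\|Wb\|_2$ and $\|W^Tb\|_2$ are at most $C\sqrt d\,\|b\|_\infty$.*

**Lemma 3.3 (Adapted partitions).** *Let $r\ge6$ and $1\le N\le d$. Let $A\in\mathbb R_+^{d\times r}$ have row sums $w_i\in[1,r\kappa^2]$, and let $\Phi\in\mathbb R^{d\times r}$ satisfy $\|\Phi\|_F^2\le d$. There is a partition of the states into cells of size at least $d/N$ such that*

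$$\langle\Phi,E^\perp A\rangle\le C\,d\,N^{-2/(r-1)},$$

*where $E$ projects orthogonally onto the span of the restrictions of $w$ to the cells.*

These lemmas yield (3.1) with $e=CN^{-2/(r-1)}$, and hence the following theorem (Appendix A.5).

**Theorem 3.4 (Upper bound for all chains).** *Let $P\in\mathcal P(d,r)$. On $\mathcal B$, for all $\lambda\in[\lambda_0,1]$, we have $\|\hat X_\lambda-P\|_F^2\le C\lambda^2d$. If $r\ge6$, we also have*

$$\|\hat X_\lambda-P\|_F^2\le C\lambda^{1+2/(r+1)}.$$

## 4. Spherical Random Walks

### 4.1. Construction

Let $r\ge4$, $k=r-2$ and $q=r-3$. Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S^q\subset\mathbb R^k$.

By [4, Theorem 1], there is $c_q>0$ such that, with $T=\lfloor c_qd^{1/q}\rfloor$, some points $x_1,\dots,x_d\in\mathbb S^q$ form a spherical $2T$-design. This means that averaging over them integrates every polynomial of degree at most $2T$ exactly. Define

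$$(P_\theta)_{ij}=\frac{1+\theta\langle x_i,x_j\rangle}d.\tag{4.1}$$

For $r=4$ we may take the regular $d$-gon, which gives (1.2).

**Lemma 4.1.** *If $0\le\theta\le1.005/k$, then $P_\theta\in\mathcal P(d,r)$. If $0\le\theta\le1/k$, then $\Omega(P_\theta)=\|P_\theta\|_*=1+\theta$.*

The proof is in Appendix A.6. By (3.3), the error is $O(\lambda^2)$ for $\theta\le1/k$. We now go just past this threshold.

Let $\nu_j$ be the dimension of the spherical harmonics of degree $j$, so that $\nu_j\asymp j^{q-1}$ for $j\ge1$. Let $Q_j$ be the corresponding Gegenbauer polynomial, normalized by $Q_j(1)=1$. For $\tau\in(0,1)$ and $t\in\mathbb S^q$, put

$$\varphi_t(x)=(\langle t,x\rangle-\tau)_+=\sum_{j\ge0}\gamma_j\sqrt{\nu_j}\,Q_j(\langle t,x\rangle),\qquad f_t(x)=(\tau-\langle t,x\rangle)_+ .$$

The expansion is orthonormal in $L^2(\sigma)$. Since $f_t=\tau-\langle t,\cdot\rangle+\varphi_t$, the projection of $f_t$ onto the affine functions is $a-b\langle t,\cdot\rangle$, where

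$$a=\tau+\int\varphi_t\,d\sigma,\qquad b=1-k\int\varphi_t(x)\langle t,x\rangle\,d\sigma(x).$$

Both integrals are $o(1-\tau)$ as $\tau\to1$, so $b/a=1+(1-\tau)+o(1-\tau)$. Fix $\tau_0<1$ close enough to one that $b>0$ for $\tau>\tau_0$ and that the requirement in Appendix A.8 is met. It depends only on $r$.

By continuity, there is $\theta_r\in(1/k,1.005/k]$ such that every $\theta\in(1/k,\theta_r)$ has the form

$$\theta=\frac{b^2}{ka^2}\qquad\text{for some }\tau\in(\tau_0,1).$$

*For the rest of Sections 4 and 5, fix such $\theta$ and $\tau$, and let $P=P_\theta$.*

### 4.2. The Atomic Regularizer near a Spherical Walk

Define

$$\omega=1+\theta+2a^{-2}\sum_{j\ge2}\gamma_j^2 .$$

The next two lemmas are proved in Appendices A.7 and A.8.

**Lemma 4.2 (Truncated certificates).** *For every integer $2\le m\le T$ and every $\Delta$,*

$$\Omega(P+\Delta)\ge\omega+c\|\Delta\|_*-Cm^{q/2}\|\Delta\|_F-Cm^{-3}.$$

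**Lemma 4.3 (Descent directions).** *We have $\Omega(P)\le\omega$. There are constants $m_0,c_0>0$ such that, for every integer $m\in[m_0,c_0T]$, some matrix $R_m$ with $R_m\mathbf 1=0$ satisfies*

$$\Omega(P+R_m)\le\omega-cm^{-3},\qquad\|R_m\|_*\le Cm^{-3},\qquad\|R_m\|_F\le Cm^{-3-q/2}.$$

In particular, $\Omega(P)=\omega-O(d^{-3/q})$.

The mechanism is as follows. Past the threshold, the cheapest factors are the truncated functions $f_t$. Their kinks create high harmonics that are absent from $P$, and a factorization has to pay to cancel them. Leaving the harmonics above degree $m$ uncancelled saves about $m^{-3}$. This changes the matrix very little in Frobenius norm, because the change is spread over about $m^q$ dimensions.

Apply Lemma 4.2 with a large constant multiple of $m$, decreasing $c_0$ if necessary. For $m\in[m_0,c_0T]$ and every $\Delta$, we obtain

$$\Omega(P+\Delta)-\Omega(P+R_m)\ge c_1\big(m^{-3}+\|\Delta\|_*\big)-Cm^{q/2}\|\Delta\|_F .\tag{4.2}$$

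## 5. Exact Rates and Lower Bounds

### 5.1. The Regularization Path

Above the noise level, the two lemmas give matching bounds. The proof is in Appendix A.9.

**Theorem 5.1 (Exact rate).** *Let $r\ge4$ and $1/k<\theta<\theta_r$. With probability at least $1-C/d$, simultaneously for all $\lambda\in[\lambda_0,1]$,*

$$\|\hat X_\lambda-P_\theta\|_F^2\asymp\min\{\lambda^{1+3/r},\ \lambda^2d\}.$$

### 5.2. Oracle Tuning

The simulations in [7] select $\lambda$ using the true matrix. The next theorem covers this choice and every other one, including parameters below the noise level.

**Theorem 5.2 (Lower bound for every tuning).** *Let $r\ge4$ and $1/k<\theta<\theta_r$, and put*

$$\Gamma=\min\big\{(n/d^2)^{(r-3)/(r+3)},\ d\big\}.$$

*With probability at least $1-C/\Gamma$,*

$$\inf_{\lambda\ge0}\|\hat X_\lambda-P_\theta\|_F^2\ge c\,\Gamma\,\frac dn .$$

*In particular, if $n\ge d^{3+6/(r-3)}$, then with probability at least $1-C/d$,*

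$$\inf_{\lambda\ge0}\|\hat X_\lambda-P_\theta\|_F^2\asymp\|\hat P-P_\theta\|_F^2\asymp\frac{d^2}n .$$

In the last regime, (3.2) shows that the nuclear norm is more accurate by a factor of at least $cd/\log d$.

Let $\alpha(r)$ be the supremum of the exponents $\alpha$ for which some constant $C$ has the following property. For all $d\ge C$, $n\ge Cd\log d$ and $P\in\mathcal P(d,r)$,

$$\inf_{\lambda\ge0}\|\hat X_\lambda-P\|_F^2\le C\Big(\frac{d\log d}n\Big)^\alpha\quad\text{with probability at least }\tfrac12 .$$

**Corollary 5.3 (Worst-case exponent).** *For $r\ge6$,*

$$\frac12+\frac1{r+1}\le\alpha(r)\le\frac12+\frac3{2r}.$$

*The upper bound holds for all $r\ge4$.*

Both results are proved in Appendix A.10.

### 5.3. Recovery from Linear Measurements

The same geometry obstructs noiseless recovery. See Appendix A.11.

**Corollary 5.4.** *Let $r\ge4$ and $1/k<\theta<\theta_r$. Let $\mathcal A$ consist of at most $cd^2$ independent standard Gaussian linear functionals. With probability at least $1-4e^{-cd^2}$, the matrix $P_\theta$ is not the unique minimizer of $\Omega$ among stochastic matrices $X$ with $\mathcal A(X)=\mathcal A(P_\theta)$.*

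In comparison, nuclear norm minimization recovers $P_\theta$ with high probability from $O(rd)$ such measurements [6].

## 6. Conclusion

Building nonnegativity into the atoms tightens the convex relaxation of state aggregation, but it can turn a parametric rate into a nonparametric one. The worst-case exponent is $\frac12+\Theta(1/r)$. The loss occurs on symmetric, rapidly mixing chains with nearly uniform transition probabilities.

Several points remain open. We have not closed the gap between $\frac1{r+1}$ and $\frac3{2r}$, and our lower bounds do not cover $r=2,3$. For $n\ll d^{3+6/(r-3)}$, Theorem 5.2 is weaker than Theorem 5.1, so a parameter below $\lambda_0$ might improve the rate in that range. Finally, our constants depend on $r$ and $\theta$, and we have not quantified the dimensions at which the separation becomes visible.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

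Given the past, each event $\{i_t=j\}$ with $t\ge1$ has probability in $[1/(\kappa d),\kappa/d]$. The visit counts are therefore stochastically bounded on both sides by binomial variables. Chernoff's inequality and a union bound give item 1, since $n\ge C_0^2d\log d$.

Let $\eta_t=\mathbf e_{i_t}-P^{i_{t-1}}$ and $M_t=\sum_{s\le t}\mathbf e_{i_{s-1}}\eta_s^T$. Then $M_t$ is a martingale and $M_n=\mathrm{diag}(n_i)Z$. The conditional covariance of $\eta_t$ is at most $(\kappa/d)I$ and has trace at most one. Also $\frac12\le\|\eta_t\|_2^2\le2$.

As in [19], we use the matrix Freedman inequality [17, Corollary 1.3]. It bounds the probability that $\|M_n\|_2\ge x$ while both predictable quadratic variations have norm at most $v$ by

$$2d\exp\Big(-\frac{x^2/2}{v+\sqrt2\,x/3}\Big).$$

The two variations are at most $\mathrm{diag}(n_i)$ and $(\kappa n/d)I$. Taking $v=2\kappa n/d$ and $x=C\sqrt{(n/d)\log d}$ gives item 2.

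For item 3, write

$$\|M_n^i\|_2^2=\sum_t1_{\{i_{t-1}=i\}}\|\eta_t\|_2^2+\Theta_i,\qquad\Theta_i=2\sum_t1_{\{i_{t-1}=i\}}\langle M^i_{t-1},\eta_t\rangle .$$

We have $\mathbb E\|M_t^i\|_2^2\le\mathbb En_i\le Cn/d$. For $t\ge2$, we also have $\|M^i_{t-1}\|_2^2\le2\|M^i_{t-2}\|_2^2+4$. Conditioning at time $t-2$ gives

$$\mathbb E\Theta_i^2\le\frac{4\kappa}d\sum_{t\ge2}\mathbb E\big[1_{\{i_{t-1}=i\}}\|M_{t-1}^i\|_2^2\big]\le\frac{Cn^2}{d^3}.$$

Hence $\mathbb E(\sum_i|\Theta_i|)^2\le Cn^2/d$, and $\sum_i|\Theta_i|\le n/(16\kappa)$ with probability at least $1-C/d$. On this event, $\|M_n\|_F^2\le3n$, and at least half of the rows have $|\Theta_i|\le n/(8\kappa d)$. By item 1, those rows satisfy $\|M_n^i\|_2^2\ge n/(8\kappa d)$. Dividing the rows by $n_i$ gives item 3.

Finally, on $\mathcal B$ we have $|\langle G,R\rangle|\le C(d/n)\sum_i|\langle M_n^i,R^i\rangle|$. Moreover,

$$\mathbb E\langle M_n^i,R^i\rangle^2\le(\kappa/d)\,\mathbb En_i\,\|R^i\|_2^2 .$$

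The last claim follows from the Cauchy–Schwarz inequality. ∎

### A.2. Proof of Lemma 2.2

The matrix

$$P^-=P-\frac J{\kappa d}=\sum_{l=1}^rU_l\Big(V_l-\frac{\mathbf 1}{\kappa d}\Big)^T\tag{A.1}$$

is a sum of $r$ terms $uv^T$ with $0\le u\le1$ and $0\le v\le\kappa/d$. Thus $\Omega(P^-)\le r\kappa$.

Grothendieck's inequality holds with a constant below two [11]. Equivalently, every $H\in\mathcal H$ is a convex combination of matrices $\xi\zeta^T/(\kappa d)$ with $\xi,\zeta\in\{\pm1\}^d$. For each of these,

$$P+\frac{\xi\zeta^T}{\kappa d}=P^-+\frac{(\mathbf 1+\xi)(\mathbf 1+\zeta)^T+(\mathbf 1-\xi)(\mathbf 1-\zeta)^T}{2\kappa d}$$

has $\Omega\le C$. The claim follows by convexity. ∎

### A.3. Proof of Lemma 3.2

Setting a row of $P$ to zero does not increase $\Omega$. Hence $\sum_jw_{ij}p_{ij}\ge0$ for every $i$. For $a\ge0$ and $0\le b\le1$, it follows that

$$-\frac{a^TWb}{\kappa d}\le\Big\langle W,\mathrm{diag}(a)\Big(P-\frac{\mathbf 1b^T}{\kappa d}\Big)\Big\rangle\le\Omega\Big(\mathrm{diag}(a)P^-+\frac{a(\mathbf 1-b)^T}{\kappa d}\Big)\le\frac{C\|a\|_2}{\sqrt d},$$

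where the last step uses (A.1). In the other direction, $a^TWb\le\Omega(ab^T)\le\sqrt d\,\|a\|_2$. Splitting general $a$ and $b$ into positive and negative parts proves the bound for $W$. The same argument with columns proves it for $W^T$. ∎

### A.4. Proof of Lemma 3.3

Let $s=r-1\ge5$ and $g=\lceil d/N\rceil$. The points $y_i=A^i/w_i$ lie in the probability simplex. Let $\phi_i$ be the projection of $\Phi^i/w_i$ onto $\mathbf 1^\perp$, so that $\sum_i\|\phi_i\|_2^2\le d$.

Let a bar denote the mean over a cell $B$ with weights $w_i^2$. Then $(EA)^i=w_i\bar y$ for $i\in B$. For any $\Lambda>0$, the contribution of $B$ to $\langle\Phi,E^\perp A\rangle$ is

$$\sum_{i\in B}w_i^2\langle\phi_i-\bar\phi,\,y_i-\bar y\rangle\le\frac\Lambda4\sum_{i\in B}w_i^2\|z_i-\bar z\|_2^2,\qquad z_i=y_i+\frac{\phi_i}\Lambda .\tag{A.2}$$

The change of variables is that of Minty [12].

We form the cells greedily. Suppose $M\ge2g$ states remain, and set $\Lambda=\sqrt{2d/M}$. At least $M/2$ of them have $\|\phi_i\|_2\le\Lambda$. Their points $z_i$ lie in a cube of side four in an $s$-dimensional affine space. Divide it into $\lfloor(M/2g)^{1/s}\rfloor^s$ equal subcubes. One subcube contains at least $g$ of the points, and we take $g$ of those as the next cell.

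The points $z_i$ of this cell have diameter at most $C(g/M)^{1/s}$. With $l=\lfloor M/g\rfloor$, (A.2) bounds the contribution of the cell by $C\sqrt{dg}\;l^{-1/2-2/s}$.

The last cell has between $g$ and $2g$ states and contributes at most $C\sqrt{dg}$, by the Cauchy–Schwarz inequality. Each $l\le N$ occurs at most once, and $2/s<1/2$. The total is therefore at most $C\sqrt{dg}\,N^{1/2-2/s}\le CdN^{-2/s}$. ∎

### A.5. Proof of Theorem 3.4

Applying Lemma 3.2 to a random sign vector gives $\|W\|_F^2\le Cd$. Since $\|\Delta\|_*\le\sqrt d\|\Delta\|_F$, the subgradient inequality gives (3.1) with $N=d$ and $e=0$. Lemma 3.1 proves the first claim.

Now let $r\ge6$ and $1\le N\le d$. We apply Lemma 3.3 twice, using Lemma 3.2 to check the bound on $\Phi$.

- With $A=U$ and $\Phi=cdWV$, we obtain a projection $E$. It averages over cells, so $EU$ has entries in $[0,1]$.
- With $A=\kappa dV$ and $\Phi=cW^TEU$, we obtain a projection $F$.

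Both projections have nonnegative entries and rank at most $N$, and

$$\langle W,P-EPF\rangle=\langle WV,E^\perp U\rangle+\langle W^TEU,F^\perp V\rangle\le CN^{-2/(r-1)}.\tag{A.3}$$

Let $w_B$ be the disjointly supported vectors that define $F$. They have bounded entries and $\|w_B\|_2^2\ge d/N$. With independent random signs, Lemma 3.2 gives

$$\|EWF\|_F^2\le\sum_B\frac{\|Ww_B\|_2^2}{\|w_B\|_2^2}\le\frac Nd\,\mathbb E\Big\|W\sum_B\pm w_B\Big\|_2^2\le CN.\tag{A.4}$$

For $u,v\ge0$, the vectors $Eu$ and $Fv$ are nonnegative, and

$$\|u\|_2\|v\|_2\ge\|Eu\|_2\|Fv\|_2+\|E^\perp u\|_2\|F^\perp v\|_2 .$$

Summing over a nonnegative factorization of $X=P+\Delta$ gives

$$\Omega(X)\ge\Omega(EXF)+\|E^\perp XF^\perp\|_*\ge\langle W,EPF\rangle+\langle EWF,\Delta\rangle+\|E^\perp XF^\perp\|_* .$$

Let $\tilde E$ project onto the sum of the ranges of $E$ and $U$. The last term is at least $\|\tilde E^\perp\Delta F^\perp\|_*$. Thus (1.3), (A.3) and (A.4) give (3.1) with $e=CN^{-2/(r-1)}$.

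Apply Lemma 3.1 with $N=\lceil\lambda^{-(r-1)/(r+1)}\rceil$. If this exceeds $d$, the first claim already implies the second. ∎

### A.6. Proof of Lemma 4.1

Let $k_1=\lfloor k/2\rfloor$, $k_2=\lceil k/2\rceil$ and $\rho=(k_1^2+k_2^2)^{1/2}\le\sqrt5\,k/3$. In each factor of $\mathbb R^k=\mathbb R^{k_1}\oplus\mathbb R^{k_2}$, take a centered regular simplex of circumradius $\rho$. Call the $k+2=r$ vertices $z_1,\dots,z_r$.

The two simplices have inradii $\rho/k_1$ and $\rho/k_2$. Every unit vector $(x',x'')$ satisfies $k_1\|x'\|_2+k_2\|x''\|_2\le\rho$, so it lies in the convex hull of the $z_l$. Write $x_i=\sum_lu_{il}z_l$ as a convex combination, and set $v_{jl}=(1+\theta\langle z_l,x_j\rangle)/d$.

Then $P_\theta=UV^T$, and $V^T\mathbf 1=\mathbf 1$ because $\sum_jx_j=0$. Since $\theta\rho\le3/4$, we have $dv_{jl}\in[1/4,7/4]$. Hence $P_\theta\in\mathcal P(d,r)$.

If $\theta\le1/k$, the vector with entries $u_i=1+\sqrt{k\theta}\,\langle t,x_i\rangle$ is nonnegative. For $t\sim\sigma$ we have $P_\theta=\mathbb Euu^T/d$. Therefore $\Omega(P_\theta)\le\mathrm{tr}P_\theta=\|P_\theta\|_*=1+\theta$, and the reverse inequality always holds. ∎

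### A.7. Proof of Lemma 4.2

Identify a function on the sphere with its vector of values on the design. Write $(u,v)=u^Tv/d$ and $|u|^2=(u,u)$.

Let $K_j$ be the matrix with entries $Q_j(\langle x_i,x_l\rangle)/d$. By the addition formula, it is positive semidefinite with diagonal $1/d$. By the design property, the matrices $\Pi_j=\nu_jK_j$ with $j\le T$ are mutually orthogonal projections of ranks $\nu_j$. Put

$$S=\sum_{j\le m}\Pi_j,\qquad L=\frac\tau a\Pi_0+\frac1b\Pi_1,\qquad W=2L-S .$$

Then $\mathrm{rank}\,S\le Cm^q$ and $\|W\|_F\le Cm^{q/2}$. We also have $P=\Pi_0+(\theta/k)\Pi_1$ and

$$a^2(1+\theta)+\sum_{j\ge2}\gamma_j^2=\int f_t^2\,d\sigma=\int f_t\,(\tau-\langle t,\cdot\rangle)\,d\sigma=a\tau+\frac bk .\tag{A.5}$$

It follows that $\langle W,P\rangle=(2\tau/a-1)+\theta(2/b-1)=\omega$.

*Step 1: an inequality for affine functions.* Let $L^{-1}$ be the inverse of $L$ on the affine functions. We claim that every affine $\ell$ satisfies

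$$\int\ell_+^2\,d\sigma\le(\ell,L^{-1}\ell).\tag{A.6}$$

By homogeneity and continuity, it suffices to take $\ell=z-Y$, where $z\in\mathbb R$ and $Y=\langle t,x\rangle$ with $x\sim\sigma$. We must show that

$$F(z)=\frac a\tau z^2+\frac bk-\mathbb E(z-Y)_+^2\ge0 .$$

By (A.5), $F(\tau)=0$. For $z>0$,

$$F'(z)=2z\Big(\frac a\tau-1-\frac{\mathbb E(Y-z)_+}z\Big).$$

The bracket is nondecreasing in $z$ and vanishes at $\tau$, so $F\ge0$ on $[0,\infty)$. Finally, $F(-z)\ge F(z)$ for $z>0$. This proves (A.6).

*Step 2: passage to the design.* We use the following case of Freud's one-sided approximation theorem [10]. For $p\in\{1,2\}$, $z\in\mathbb R$ and $m\ge2$, there are polynomials $g^\pm$ of degree at most $m$ such that

$$g^-(s)\le(s-z)_+^p\le g^+(s)\ \text{ on }[-1,1],\qquad\int_{-1}^1\frac{g^+(s)-g^-(s)}{\sqrt{1-s^2}}\,ds\le Cm^{-p-1},$$

with $C$ independent of $z$.

The density of $Y$ is at most $C(1-s^2)^{-1/2}$, and the design integrates $g^\pm(\langle t,\cdot\rangle)$ exactly. The case $p=2$ and (A.6) therefore give

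$$|\ell_+|^2\le(\ell,L^{-1}\ell)+Cm^{-3}|\ell|^2.\tag{A.7}$$

For $p=1$, the function $(g^+-g^-)(\cos\vartheta)$ is a nonnegative trigonometric polynomial of degree at most $m$ and mean $O(m^{-2})$. Its maximum is therefore $O(m^{-1})$. So the mean square of $(g^+-g^-)(\langle t,\cdot\rangle)$ on the design is $O(m^{-3})$, which gives

$$|S^\perp\ell_+|^2\le Cm^{-3}|\ell|^2.\tag{A.8}$$

*Step 3: the certificate.* Let $f\ge0$ be a vector and $\ell=Lf$. Then $|\ell|\le C|f|$, and (A.7) gives

$$|f|^2-(f,Lf)=|f|^2-2(f,\ell)+(\ell,L^{-1}\ell)\ge|f-\ell_+|^2-Cm^{-3}|f|^2 .$$

Since $|S^\perp f|^2\le\frac43|f-\ell_+|^2+4|S^\perp\ell_+|^2$, (A.8) yields

$$|f|^2-(f,Lf)\ge\tfrac34|S^\perp f|^2-Cm^{-3}|f|^2 .$$

Now take $u,v\ge0$ with $|u|=|v|=1$. Put $f=(u+v)/2$ and $\psi=(u-v)/2$, so that $|f|^2+|\psi|^2=1$. Then

$$\begin{aligned}1-(u,Wv)&=2\big[|f|^2-(f,Lf)\big]-|S^\perp f|^2+|S^\perp\psi|^2+2(\psi,L\psi)\\&\ge\tfrac12\big(|S^\perp f|^2+|S^\perp\psi|^2\big)-Cm^{-3}\\&\ge\tfrac12|S^\perp u|\,|S^\perp v|-Cm^{-3}.\end{aligned}$$

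Rescaling and summing over a nonnegative factorization of $P+\Delta$ gives

$$(1+Cm^{-3})\,\Omega(P+\Delta)\ge\omega+\langle W,\Delta\rangle+\tfrac12\|S^\perp\Delta S^\perp\|_* .$$

The lemma follows from (1.3) and the bound on $\|W\|_F$. ∎

### A.8. Proof of Lemma 4.3

*Step 1: cancelling harmonics without losing nonnegativity.* Choose an angle $\rho>0$, depending only on $r$, such that $r$ caps of angular radius $4\rho$ have total measure at most $\frac12$. Let

$$\chi_t(x)=\sum_j\tilde\gamma_j\sqrt{\nu_j}\,Q_j(\langle t,x\rangle)$$

be any continuous function of $\langle t,x\rangle$ that vanishes beyond angle $2\rho$ from $t$ and satisfies $|\chi_t|\le2(1-\tau)$.

Let $e_0,\dots,e_k$ be an orthonormal basis of the affine functions. Draw $t_1,\dots,t_r\sim\sigma$ and a uniform sign independently. Recalling that $r=k+2$, define

$$\psi(x)=\pm\frac1{\sqrt{r!}}\det\big[e_0(t_i),\dots,e_k(t_i),\chi_{t_i}(x)\big]_{i=1}^r .$$

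Andréief's identity states that $\mathbb E\det[g_j(t_i)]\det[h_j(t_i)]=r!\det[\int g_ih_j\,d\sigma]$. Taking a Schur complement removes the affine part and gives

$$\mathbb E\,\psi(x)\psi(y)=\sum_{j\ge2}\tilde\gamma_j^2\,Q_j(\langle x,y\rangle).$$

The function $\psi$ is supported within angle $2\rho$ of the points $t_i$. It satisfies $|\psi|\le C_r(1-\tau)$, where $C_r$ depends only on $r$.

Next, draw $t$ uniformly among the points at angle at least $4\rho$ from every $t_i$. By rotation invariance, the marginal law of $t$ is $\sigma$. On the support of $\psi$ we have $f_t\ge\tau-\cos2\rho$. Our requirement on $\tau_0$ is that

$$\tau_0\ge\cos\rho,\qquad C_r(1-\tau_0)\le\tau_0-\cos2\rho .$$

Then $u=(f_t+\psi)/a$ and $v=(f_t-\psi)/a$ are nonnegative.

Put $\pi_j=a^{-2}(\gamma_j^2-\tilde\gamma_j^2)$. The random sign removes the cross terms, so

$$\mathbb E\,u(x)v(y)=1+\theta\langle x,y\rangle+\sum_{j\ge2}\pi_jQ_j(\langle x,y\rangle),\qquad \mathbb E\,\frac{u(x)^2+v(x)^2}2=\omega-\sum_{j\ge2}\pi_j .$$

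Restricting to the design and using Jensen's inequality gives

$$\Omega\Big(P+\sum_{j\ge2}\pi_jK_j\Big)\le\omega-\sum_{j\ge2}\pi_j .\tag{A.9}$$

The choice $\chi=\varphi$ proves $\Omega(P)\le\omega$.

*Step 2: the coefficients of a kink.* Let $\mu=q/2-1$, and let $P_j^{(\mu,\mu)}$ denote the Jacobi polynomial. For $j\ge2$, Rodrigues' formula and two integrations by parts give

$$\int_\tau^1(s-\tau)P_j^{(\mu,\mu)}(s)(1-s^2)^\mu\,ds=\frac{(1-\tau^2)^{\mu+2}}{4j(j-1)}\,P_{j-2}^{(\mu+2,\mu+2)}(\tau).$$

The weighted $L^2$ norm of $P_j^{(\mu,\mu)}$ is asymptotic to a positive constant times $j^{-1/2}$. Write $\tau=\cos\vartheta$ with $0<\vartheta<\pi/2$. By Darboux's formula [16, Theorem 8.21.8], the polynomial on the right is $j^{-1/2}(A\cos(j\vartheta+\vartheta')+o(1))$ for some $A>0$ and some phase $\vartheta'$.

Hence $\gamma_j=j^{-2}(A'\cos(j\vartheta+\vartheta')+o(1))$ with $A'>0$. For $j\ge1$ and large $m$, we obtain

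$$\gamma_j^2\le Cj^{-4},\qquad\sum_{m<j\le2m}\gamma_j^2\ge cm^{-3}.\tag{A.10}$$

*Step 3: leaving high harmonics uncancelled.* Define the angle $h$ by $1-\cos h=1/(4qm^2)$. Let $A_h$ average a function over the points at angle $h$ from its argument. It acts on harmonics of degree $j$ as multiplication by $Q_j(\cos h)$. Take

$$\chi_t=\varphi_t-\Big(\frac{I-A_h}2\Big)^{q+2}\varphi_t .$$

This function is bounded by $2(1-\tau)$ and supported within angle $\rho+(q+2)h$ of $t$. It is therefore admissible in Step 1 for $m\ge m_0$. Its coefficients are

$$\tilde\gamma_j=(1-\beta_j)\gamma_j,\qquad \beta_j=\Big(\frac{1-Q_j(\cos h)}2\Big)^{q+2}\in[0,1].$$

Since $|Q_j|\le1$, Markov's polynomial inequality gives $|Q_j'|\le j^2$ and $|Q_j''|\le j^4$. Also $Q_j'(1)=j(j+q-1)/q\ge j^2/q$. Thus $1-Q_j(\cos h)\le(j/m)^2$ for all $j$, and Taylor's formula gives $1-Q_j(\cos h)\ge1/(8q^2)$ for $m<j\le2m$.

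As $\pi_j=a^{-2}\gamma_j^2\beta_j(2-\beta_j)$, (A.10) yields

$$0\le\pi_j\le Cj^{-4}\min\{1,(j/m)^{2q+4}\},\qquad\sum_{j\ge2}\pi_j\ge cm^{-3}.\tag{A.11}$$

*Step 4: truncation.* Let $R'=\sum_{2\le j\le T}\pi_jK_j$ and $R''=\sum_{j>T}\pi_jK_j$. The matrix $R''$ is positive semidefinite with diagonal at most $CT^{-3}/d$. So for some $\eta\asymp T^{-3}$ with $\eta<1$, the matrix $H=-(1-\eta)R''/\eta$ lies in $\mathcal H$.

Put $R_m=(1-\eta)R'$. Then $R_m\mathbf 1=0$ and

$$P+R_m=(1-\eta)(P+R'+R'')+\eta(P+H).$$

By (A.9), (A.11) and Lemma 2.2, we have $\Omega(P+R_m)\le\omega-cm^{-3}+CT^{-3}$. The last term is absorbed when $m\le c_0T$ and $c_0$ is small. Finally, (A.11) gives

$$\|R_m\|_*\le\sum_{j\ge2}\pi_j\le Cm^{-3},\qquad\|R_m\|_F^2\le\sum_{j\ge2}\frac{\pi_j^2}{\nu_j}\le Cm^{-6-q}.\qquad∎$$

### A.9. Proof of Theorem 5.1

Work on $\mathcal B$ and write $\delta=\|\Delta\|_F$. Recall that $q+3=r$ and $T^q\asymp d$.

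Since $\Omega(P)\le\omega$, Lemmas 4.2 and 3.1 give $\delta^2\le C(\lambda^2m^q+\lambda m^{-3})$ for $2\le m\le T$. Take $m=\lceil2\lambda^{-1/r}\rceil$ if this is at most $T$, which gives $\delta^2\le C\lambda^{1+3/r}$. Otherwise, $\lambda^2d\le C\lambda^{1+3/r}$. Together with the first claim of Theorem 3.4, this proves the upper bound.

For the lower bound, put $Y=R_m$ in (2.2) and use (4.2). For every $\lambda\ge0$,

$$c_1\lambda\big(m^{-3}+\|\Delta\|_*\big)\le C\big(\lambda m^{q/2}+m^{-3-q/2}\big)\delta+\langle G,\Delta\rangle-\langle G,R_m\rangle.\tag{A.12}$$

The last two terms are at most $\|G\|_2(\|\Delta\|_*+Cm^{-3})$. For $\lambda\ge\lambda_0$, this is at most half of the left side. Hence

$$\delta\ge c\min\{m^{-3-q/2},\ \lambda m^{q/2}\}.$$

Choose an integer $m\in[m_0,c_0T]$ with $m\asymp\min\{\lambda^{-1/r},T\}$. Then $m^r\le C/\lambda$, so

$$\delta^2\ge c\lambda^2m^q\asymp\min\{\lambda^{1+3/r},\lambda^2d\}.\qquad∎$$

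### A.10. Proofs of Theorem 5.2 and Corollary 5.3

We may assume that $\Gamma$ exceeds a large constant, since otherwise the probability bound is vacuous. Choose an integer $m\in[m_0,c_0T]$ with $m^q\asymp\Gamma$. Then $m^{q+6}\le Cn/d^2$, so

$$m^{-3}d^{-1/2}\ge c\,\epsilon\,m^{q/2},\qquad m^q\le Cd.\tag{A.13}$$

Work on $\mathcal B$, where $\langle G,\Delta\rangle\le C\epsilon\sqrt d\,\delta$. We show that $\delta\ge c\epsilon m^{q/2}$ for every $\lambda$.

*Small parameters.* Take $Y=H(Z)$ in (2.2), which is allowed by (2.3) and Lemma 2.2. By Lemma 2.1,

$$\langle G,H(Z)\rangle=\frac1{2\kappa d}\sum_iD_{ii}^2\|Z^i\|_2\ge c\epsilon .$$

Therefore

$$c\epsilon\le C\lambda+C\big(\epsilon\sqrt d+d^{-1/2}\big)\delta .$$

For a small constant $c_2$ and all $\lambda\le c_2\epsilon$, this gives $\delta\ge c\min\{d^{-1/2},\epsilon\sqrt d\}$. By (A.13), this is at least $c\epsilon m^{q/2}$.

*Large parameters.* By Lemmas 2.1 and 4.3 and Chebyshev's inequality,

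$$|\langle G,R_m\rangle|\le\tfrac12c_1c_2\,\epsilon\,m^{-3}$$

outside a further event of probability at most $Cm^{-q}\le C/\Gamma$. For all $\lambda\ge c_2\epsilon$, (A.12) then gives

$$\tfrac12c_1\lambda m^{-3}\le C\big(\lambda\sqrt d+m^{-3-q/2}\big)\delta .$$

Thus $\delta\ge c\min\{m^{-3}d^{-1/2},\lambda m^{q/2}\}\ge c\epsilon m^{q/2}$, again by (A.13). This proves the first claim of the theorem.

If $n\ge d^{3+6/q}$, then $\Gamma=d$. The second claim follows because, on $\mathcal B$, we have $\hat X_0=\hat P$ and $\|Z\|_F^2\asymp d^2/n$.

For the corollary, Theorem 3.4 with $\lambda=\lambda_0$ gives the lower bound on $\alpha(r)$. For the upper bound, take $n=\lceil d^{3+6/q}\rceil$ and let $d\to\infty$. With probability tending to one, the oracle error at $P_\theta$ is of order

$$d^2/n\asymp(d/n)^{1/2+3/(2r)} .$$

Since $n/d$ grows as a power of $d$, logarithmic factors cannot compensate for any larger exponent. ∎

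### A.11. Proof of Corollary 5.4

Work in the Euclidean space $\mathcal L=\{Y:Y\mathbf 1=0\}$. Let $\mathcal K$ be the cone generated by the $Y\in\mathcal L$ with $\Omega(P+Y)\le\Omega(P)$. Let $Z$ now be a standard Gaussian element of $\mathcal L$. The statistical dimension of $\mathcal K$ is

$$s(\mathcal K)=\mathbb E\Big(\sup_{Y\in\mathcal K,\ \|Y\|_F\le1}\langle Z,Y\rangle\Big)^2 .$$

By [1, Theorem II], unique recovery has probability at most $p$ if the number of measurements is at most $s(\mathcal K)-\sqrt{8\log(4/p)\dim\mathcal L}$. It therefore suffices to show $s(\mathcal K)\ge cd^2$.

Take $m=\lfloor c_0T\rfloor$. By (4.2) with $\Delta=0$, we have $\Omega(P+R_m)\le\Omega(P)-c_1m^{-3}$. Let $\eta$ be a small constant times $m^{-3}$. Lemma 2.2 and convexity give

$$Y=(1-\eta)R_m+\eta H(Z)\in\mathcal K .$$

We always have $\|Y\|_F\le Cm^{-3}d^{-1/2}$, while

$$\mathbb E\langle Z,Y\rangle=\frac\eta{2\kappa d}\sum_i\mathbb E\|Z^i\|_2\ge cm^{-3}\sqrt d .$$

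The supremum thus has expectation at least $cd$, and Jensen's inequality gives $s(\mathcal K)\ge cd^2$. ∎

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference, 3 (2014).

[2] F. Bach, *Breaking the curse of dimensionality with convex neural networks*, J. Mach. Learn. Res., 18 (2017).

[3] B. N. Bhaskar, G. Tang and B. Recht, *Atomic norm denoising with applications to line spectral estimation*, IEEE Trans. Signal Process., 61 (2013).

[4] A. Bondarenko, D. Radchenko and M. Viazovska, *Optimal asymptotic bounds for spherical designs*, Ann. of Math., 178 (2013).

[5] V. Chandrasekaran and M. I. Jordan, *Computational and statistical tradeoffs via convex relaxation*, Proc. Natl. Acad. Sci. USA, 110 (2013).

[6] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, *The convex geometry of linear inverse problems*, Found. Comput. Math., 12 (2012).

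[7] Y. Duan, M. Wang, Z. Wen and Y. Yuan, *Adaptive low-nonnegative-rank approximation for state aggregation of Markov chains*, arXiv:1810.06032.

[8] A. Eftekhari and P. Mohajerin Esfahani, *The nonconvex geometry of linear inverse problems*, preprint, 2021.

[9] H. Fawzi and P. A. Parrilo, *Lower bounds on nonnegative rank via nonnegative nuclear norms*, Math. Program., 153 (2015).

[10] G. Freud, *Über einseitige Approximation durch Polynome. I*, Acta Sci. Math. (Szeged), 16 (1955).

[11] J.-L. Krivine, *Constantes de Grothendieck et fonctions de type positif sur les sphères*, Adv. Math., 31 (1979).

[12] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962).

[13] S. Negahban and M. J. Wainwright, *Estimation of (near) low-rank matrices with noise and high-dimensional scaling*, Ann. Statist., 39 (2011).

[14] E. Richard, G. Obozinski and J.-P. Vert, *Tight convex relaxations for sparse matrix factorization*, Advances in Neural Information Processing Systems, 27 (2014).

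[15] J. W. Siegel and J. Xu, *Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks*, Found. Comput. Math., 24 (2024).

[16] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[17] J. A. Tropp, *Freedman's inequality for matrix martingales*, Electron. Commun. Probab., 16 (2011).

[18] A. Zhang and M. Wang, *Spectral state compression of Markov processes*, arXiv:1802.02920.

[19] Z. Zhu, X. Li, M. Wang and A. R. Zhang, *Learning Markov models via low-rank optimization*, arXiv:1907.00113.
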